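# One Spare Joint for Sustained Zero Reaction Motion Control of Generic Free-Floating Space Manipulators: A Sharp Local Theory with Preview

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many joints a free-floating space manipulator needs to track small end-effector trajectories exactly for unlimited time, without drifting out of its attitude and joint tolerances. We consider generic serial revolute arms at generic postures, with known parameters and zero angular momentum. The classical reaction null-space count is insufficient, however small the task, and one more joint suffices. For every neighborhood of the initial posture, there is a task-space ball in which all references of bounded velocity and acceleration can be tracked forever. The reaction is exactly zero, the torques are bounded, and the posture stays in that neighborhood. The controller uses an arbitrarily short preview of the reference. With exactly one spare joint, no deterministic causal controller with bounded joint velocities and accelerations can do this. If the attitude need only stay within a prescribed tolerance, then in the same local sense seven joints suffice for exact pose tracking and six do not.

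## I. INTRODUCTION

On-orbit servicing can keep a manipulator busy near one worksite for a long time. A free-floating space manipulator (FFSM) does such work without propellant, but its spacecraft reacts to the arm. Antenna pointing, joint limits and singularities then restrict the posture throughout the operation.

The coordination of arm and spacecraft has a long history. Vafa and Dubowsky corrected the attitude by joint cycles [1], and Suzuki and Nakamura replaced the desired hand path by a nearby spiral [2]. Both methods give up exact tracking. Nenchev, Umetani and Yoshida achieved exact tracking at fixed attitude through the reaction null-space (RNS) [3], and zero reaction maneuvers were flown on ETS-VII [4]. Adaptive versions were given by Nguyen-Huynh and Sharf [5] and by Xu, Wang, Zhang and Yang [6]. Recent work treats sampling-based planning in the null-space [7], protection of selected axes [8], and attitude maneuvers driven by the arm [9].

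For three attitude variables and $m$ task variables, the RNS method asks for $m+3$ joints [3], [6]. This count makes the velocity equations solvable at one instant. The asymptotic results of [6] assume in addition that the arm stays clear of dynamic singularities [10]. The difficulty is that momentum conservation is nonholonomic. Each small loop of the hand leaves a residual change of posture, and these changes accumulate, much as they do for fixed-base redundant arms [11]. One could try to undo the drift through Lie brackets of self-motions, for example with transverse functions [12]. That needs at least two spare joints, because a single self-motion generates no brackets.

We show that one spare joint can regulate all three drift variables. The hand's own back-and-forth motion supplies the excitation, and the spare joint rectifies it like a ratchet. The main result, Theorem 4, gives the following sharp counts. They hold for generic arms and postures, known parameters, zero momentum, sufficiently small task regions and any positive preview.

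| Requirement on the spacecraft | Task | Joints for one instant | Joints for all time |
|---|---|---|---|
| Zero reaction | position | 6 | **7** |
| Zero reaction | pose | 9 | **10** |
| Attitude within a tolerance | position | 3 | **4** |
| Attitude within a tolerance | pose | 6 | **7** |

At these counts, preview is necessary for deterministic controllers with bounded joint velocities and accelerations. A small nonzero momentum can be absorbed forever if the hand keeps moving. If the hand rests, the posture leaves a fixed neighborhood. The controller also applies to large workspaces that admit a suitable barrier function (Theorem 1). For position tasks we exhibit an open set of arms with such a workspace (Theorem 5).

The design borrows three ideas. The barrier condition is of the type used in approachability and in discriminating domains of differential games [13], [14]. Loops with a prescribed average come from convex integration [15]. The rule that converts an average into a deterministic choice is the method of conditional expectations [16]. The game-theoretic arguments allow the control to jump, whereas ours is a joint position with bounded acceleration. It must defeat loops of arbitrarily small size with no residual drift.

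Section II introduces the model and a normal form. Section III develops the controller and the obstructions. Section IV verifies their hypotheses for serial arms, and Section V concludes.

## II. PRELIMINARIES

### A. Dynamics of FFSMs

A spacecraft with attitude $R_b$ carries a serial arm with $n$ revolute joints and angles $\phi$. No external force or torque acts, and the inertial frame is centered at the system's center of mass (CM). With the spacecraft angular velocity $\omega_b$ expressed in this frame, momentum conservation reads

$$\alpha(\dot q):=H_b\,\omega_b+H_{bm}\,\dot\phi=p_0 .\tag{1}$$

We regard $\alpha$ as an $\mathbb R^3$-valued one-form on a space $Q$ of postures $q$, and treat two modes together.

- In the *zero reaction mode*, $R_b\equiv I$ and $q=\phi\in Q=\mathbb T^n$.
- In the *attitude keeping mode*, $q=(R_b,\phi)\in Q=SO(3)\times\mathbb T^n$.

A *motion* is a locally Lipschitz curve in $Q$ satisfying (1). All joints are actuated, so a motion with bounded velocity and acceleration needs only bounded torques.

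### B. Kinematics of FFSMs

Let $x=\pi(q)$ be the inertial position of the hand ($m=3$), or its pose in a local analytic chart ($m=6$). A posture is *regular* if the extended Jacobian

$$J_e=\begin{bmatrix}d\pi\\ \alpha\end{bmatrix}$$

has rank $m+3$. The number of *spare joints* is $\dim Q-m-3$. It equals $n-m-3$ in the zero reaction mode and $n-m$ in the attitude keeping mode.

### C. Reaction null-space and self-motion

In the zero reaction mode, $\ker\alpha$ is the RNS. In either mode, the *curvature rank* at $q$ is the largest rank of the two-form $\lambda\cdot d\alpha$ restricted to $\ker\alpha$, over $\lambda\in\mathbb R^3$.

Let $q_0$ be regular with one spare joint, and let the analytic vector field $Y$ span $\ker J_e$. On a hypersurface through $q_0$ transverse to $Y$, complete $x$ to coordinates $(x,z)$ with $z\in\mathbb R^3$. Let $s$ be the flow time of $Y$, and place the origin at $q_0$.

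Then $\alpha(\partial_s)=0$, and regularity gives $\alpha=N^{-1}(dz-M\,dx)$ with analytic $M$ and invertible analytic $N$. Thus (1) becomes

$$\dot z=M(x,s,z)\,\dot x+N(x,s,z)\,p_0 .\tag{2}$$

The task prescribes $x$, the self-motion $s$ is free, and $z$ is the drift. Without a spare joint, (2) holds with $s$ deleted.

The *ratchet condition* at $q_0$ is

$$s\longmapsto\lambda^{T}M(0,s,0)\,v\ \text{ is nonconstant for all nonzero }\lambda\in\mathbb R^3,\ v\in\mathbb R^m.\tag{3}$$

Another choice of coordinates reparametrizes $s$ and changes $M$ by a constant summand and constant invertible factors. Hence (3) is intrinsic.

*REMARK 1.* Move the hand by a small $v$ at $s=s_1$ and back at $s=s_2$. To first order, $z$ changes by $(M(0,s_1,0)-M(0,s_2,0))v$. Condition (3) says that these changes span $\mathbb R^3$ for every direction $v$.

## III. SUSTAINED ZERO REACTION CONTROL

### A. Problem Formulation

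For a compact $W\subset\mathbb R^m$, let $\mathcal R(W,L)$ consist of the references $x_d:[0,\infty)\to W$ with Lipschitz derivative such that

$$x_d(0)=\pi(q_0),\qquad |\dot x_d|\le L,\qquad |\ddot x_d|\le L .$$

Let $\mathcal R_\ell(W,L)$ be the subclass with $\int_t^{t+1}|\dot x_d|\ge\ell$ for all $t$. Write $W_r$ for the closed ball of radius $r$ about $\pi(q_0)$.

A *controller with preview $T$* assigns to each reference a motion from $q_0$ whose restriction to $[0,t]$ depends only on $x_d|_{[0,t+T]}$. As in velocity-level designs, it also selects the initial joint rates. It is *causal* if $T=0$. It is *admissible* if its motions have Lipschitz velocities, with $\dot q$ and $\ddot q$ bounded uniformly over time and references.

A controller *sustains* a class of references in $U\subset Q$ if, for each reference in the class,

$$\pi(q(t))=x_d(t)\quad\text{and}\quad q(t)\in U\qquad\text{for all }t\ge0 .$$

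The set $U$ encodes joint limits, singularity margins and the attitude tolerance.

### B. Controller Design Considering a Given Barrier

Put $w=(x,z)$, and let (2) hold with smooth coefficients for $w$ in an open set $\mathcal O$ and $|s|\le\sigma$. Let $B$ be smooth on $\mathcal O$, and suppose that

$$K=\{w\in\mathcal O:\ x\in W,\ B(w)\le0\}$$

is compact. The initial state satisfies $w_0\in K$, $B(w_0)<0$ and $|s_0|\le\sigma$. With $\beta(w,s)=\nabla_xB+M^T\nabla_zB$, equation (2) gives

$$\dot B=\beta\cdot\dot x_d+\nabla_zB\cdot Np_0 .$$

We assume the *barrier condition*

$$\min_{|s|\le\sigma}\beta(w,s)\cdot v<0\qquad\text{for all }v\ne0\text{ and all }w\in K\text{ with }B(w)=0.\tag{4}$$

*Step 1: postures with a prescribed average.* By compactness, choose $\delta>0$ such that $B(w_0)\le-4\delta$ and the inequality in (4) holds, uniformly over unit $v$, on a relatively compact neighborhood of

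$$K'=K\cap\{B\ge-4\delta\}.$$

For $w$ in that neighborhood, define

$$\Lambda(u)=\log\int_0^1\exp\big(u\cdot\beta(w,\sigma\sin2\pi\vartheta)\big)\,d\vartheta .$$

Each function $\beta\cdot v$ takes both signs, so the Hessian of $\Lambda$, a covariance matrix, is positive definite. Uniform continuity gives $\kappa>0$ such that, for every unit $v$, we have $\beta\cdot v\ge2\kappa$ on a set of $\vartheta$ whose measure is bounded below. Hence $\Lambda(u)\ge2\kappa|u|-\text{const}$.

For $|y|<2\kappa$, the equation $\nabla\Lambda(u)=y$ therefore has a unique solution $u(y,w)$, which is smooth by the implicit function theorem. Extend it to $w\in\mathcal O$ by multiplying by a cutoff equal to one on $K'$.

Consider the probability density in $\vartheta$ proportional to $\exp(u\cdot\beta)$. Its distribution function is a diffeomorphism of the circle $\mathbb R/\mathbb Z$. Denote the inverse by $\vartheta(\theta,y,w)$, and set

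$$S(\theta,y,w)=\sigma\sin2\pi\vartheta(\theta,y,w),\qquad b(\theta,y,w)=\beta\big(w,S(\theta,y,w)\big).$$

These functions are smooth and 1-periodic in $\theta$. A change of variables gives

$$\int_0^1b(\theta,y,w)\,d\theta=y\qquad(w\in K',\ |y|\le\kappa).\tag{5}$$

*Step 2: the reference filter and the preview signal.* Fix a small $\tau\le\min(1,T/6)$, and write $D=\tau\,d/dt$ and $P=(1-D)^2$. Define

$$(1+D)\xi_1=\dot x_d,\qquad(1+D)\xi=\xi_1,\qquad\xi_1(0)=\xi(0)=\dot x_d(0).$$

Then $|\xi_1|,|\xi|\le L$ and $|\xi-\dot x_d|\le2\tau L$. Let $\nu=\xi/|\xi|$, with $\nu=0$ where $\xi=0$, and put

$$(\mathcal Af)(t)=\int_0^2e^{-u}f(t+\tau u)\,du,\qquad y=-\kappa\,\mathcal A^2\nu .$$

We have $(1-D)\mathcal Af=f(t)-e^{-2}f(t+2\tau)$. Thus $|y|\le\kappa$, the signals $Dy$ and $D^2y$ are bounded independently of $\tau$, and

$$Py=-\kappa\big[\nu(t)-2e^{-2}\nu(t+2\tau)+e^{-4}\nu(t+4\tau)\big].$$

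Since $2e^{-2}+e^{-4}<1/2$,

$$Py\cdot\xi\le-\tfrac{\kappa}{2}|\xi| .\tag{6}$$

*Step 3: the control law.* Let $t_j=j\tau$, $I_j=[t_j,t_{j+1}]$ and $w_j=w(t_j)$. Take a smooth step $\chi$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, and let $\chi_j(t)=\chi((t-t_j)/\tau)$. On $I_j$ we apply

$$x=x_d,\qquad s=S\big(\theta(t),y(t),w\big),\qquad\theta(t)=\theta_j+\Delta_j\chi_j(t),\tag{7}$$

with $z$ determined by (2) and $\theta_{j+1}=\theta_j+\Delta_j$. Since $S(\cdot,y,w)$ is onto $[-\sigma,\sigma]$, we can choose $\theta_0$ so that $s(0)=s_0$.

To select $\Delta_j$, define for a frozen state $\bar w\in K$

$$c_j(\theta,\Delta,\bar w)=\int_{I_j}P\big[b(\theta+\Delta\chi_j(t),y(t),\bar w)\big]\cdot\xi\,dt,\qquad h_j(\theta,\bar w)=\int_0^1c_j(\theta,\Delta,\bar w)\,d\Delta .$$

Let $\Delta_j$ be the smallest minimizer over $[0,1]$ of

$$\Delta\longmapsto c_j(\theta_j,\Delta,w_j)+h_{j+1}(\theta_j+\Delta,w_j).\tag{8}$$

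This uses the reference up to time $t_j+6\tau$, so preview $T$ suffices.

Put $\eta_j=\int_{I_j}|\xi|\le L\tau$. Averaging over $\theta$ commutes with $P$, so (5) and (6) give

$$\int_0^1h_j(\theta,\bar w)\,d\theta=\int_{I_j}Py\cdot\xi\,dt\le-\tfrac\kappa2\eta_j\qquad(\bar w\in K').$$

The minimum of (8) is at most its mean. Hence, whenever $w_j\in K'$,

$$c_j(\theta_j,\Delta_j,w_j)+h_{j+1}(\theta_{j+1},w_j)\le h_j(\theta_j,w_j)-\tfrac\kappa2\eta_{j+1}.\tag{9}$$

*Step 4: closed-loop estimates.* Assume $|p_0|\le1$. The following bounds hold as long as $w\in K$. The constants $C$ and $C_1$ do not depend on $\tau$, $j$, $p_0$ or the reference.

Equation (2) gives $|Dw|\le C\tau$, and then (7) gives $|Ds|\le C$. Differentiating both again yields $|D^2w|\le C\tau$ and $|D^2s|\le C$. For fixed $\tau$, velocities and accelerations are therefore uniformly bounded.

Evaluate $b$ along the motion and set

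$$\tilde B=B-\tau\big[b\cdot\xi_1+(b-Db)\cdot\xi\big].$$

The filter equations give the identity

$$\dot{\tilde B}=Pb\cdot\xi+\nabla_zB\cdot Np_0 .\tag{10}$$

On $I_j$, the quantities $w-w_j$, $Dw$ and $D^2w$ are all $O(\tau)$. Freezing $w$ at $w_j$ thus changes $Pb$ by $O(\tau)$, and

$$\tilde B(t_{j+1})-\tilde B(t_j)\le c_j(\theta_j,\Delta_j,w_j)+C_1\tau(\eta_j+|p_0|).$$

Similarly, after enlarging $C_1$ if necessary,

$$h_{j+1}(\theta_{j+1},w_{j+1})\le h_{j+1}(\theta_{j+1},w_j)+C_1\tau\eta_{j+1}.$$

Define

$$V_j=\tilde B(t_j)+h_j(\theta_j,w_j)+C_1\tau\eta_j .$$

Since $|h_j|\le C\eta_j$, we have $|V_j-B(w_j)|\le C\tau$. Take $\tau\le\kappa/(8C_1)$. Adding the two preceding inequalities and using (9), we obtain for $w_j\in K'$

$$V_{j+1}\le V_j-\tfrac\kappa4\eta_{j+1}+C_1\tau|p_0|.\tag{11}$$

*Step 5: invariance.* Take $\tau$ so small that $|V_j-B(w_j)|\le\delta/3$ and $B$ varies by at most $\delta/3$ on each $I_j$. The state can leave $K$ only through $B=0$. Suppose it reaches that level, and let $t_l$ be the last grid time not later than the first such instant.

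Let $i<l$ be the last index with $B(w_i)\le-3\delta$. Then $w_i,\dots,w_l\in K'$, and (11) gives

$$2\delta\le V_l-V_i\le-\frac\kappa4\int_{t_{i+1}}^{t_{l+1}}|\xi|\,dt+C_1|p_0|(t_l-t_i).\tag{12}$$

This is impossible if $p_0=0$.

For a reference in $\mathcal R_\ell(W,L)$, take also $\tau\le\ell/(4L)$. Then $|\xi|$ has integral at least $\ell/2$ over each unit interval. If $C_1|p_0|\le\min(\delta,\kappa\ell/8)$, the right side of (12) is at most $C_1|p_0|\le\delta$, which is again impossible. This proves the first result.

**Theorem 1.** *Consider (2) with $K$ compact, $w_0\in K$, $B(w_0)<0$ and $|s_0|\le\sigma$, and assume (4). Let $L,T>0$.*

*(a) If $p_0=0$, then for small $\tau$ the law (7), (8) is an admissible controller with preview $T$. It sustains $\mathcal R(W,L)$ in $\{w\in K,\ |s|\le\sigma\}$.*

*(b) For each $\ell>0$ there is $p_*>0$ such that the same holds for $\mathcal R_\ell(W,L)$ whenever $|p_0|\le p_*$.*

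*REMARK 2.* The non-strict form of (4) is necessary even for an infinitely fast controller that knows the whole reference. Indeed, let $p_0=0$, and suppose the minimum is positive at a point with $B=0$ and $x$ interior to $W$. From there, moving the hand along $v$ leaves $K$ for every $s(\cdot)$.

### C. Controller Design Considering Prescribed Attitude and Joint Tolerances

Assume (3), and let $U$ be any neighborhood of $q_0$. Choose $\sigma$ so that the arc $\{(0,s,0):|s|\le\sigma\}$ lies in the chart and in the interior of $U$. Let $\bar M$ be the mean of $M$ over this arc, and replace $z$ by $z-\bar Mx$. The new $M$ has mean zero on the arc.

For unit $\lambda$ and $v$, the analytic function $\lambda^TM(0,s,0)v$ is nonconstant with mean zero, so its minimum is negative. By compactness, there are $c,r>0$ such that

$$\min_{|s|\le\sigma}\lambda^TM(x,s,z)\,v\le-c\qquad(|x|,|z|\le r,\ |\lambda|=|v|=1).$$

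Reduce $r$ so that all these postures lie in $U$. For $B=|z|^2-r^2$ we have $\beta=2M^Tz$, so (4) holds with $W=W_r$. Theorem 1 now yields the following.

**Theorem 2.** *Let $q_0$ be regular with one spare joint, and assume (3). For every neighborhood $U$ of $q_0$ there is $r>0$ with the following property for all $L,T>0$. If $p_0=0$, an admissible controller with preview $T$ sustains $\mathcal R(W_r,L)$ in $U$. For each $\ell>0$, the same holds for $\mathcal R_\ell(W_r,L)$ when $|p_0|$ is sufficiently small.*

### D. Obstructions to Sustained Tracking

Let $q_0$ be regular with at most one spare joint, and let $U$ be a small closed coordinate ball about it.

If $p_0\ne0$ and $x\equiv0$, then $\dot z=Np_0$. For $U$ small, independently of $p_0$, the quantity $p_0^TN(q_0)^{-1}z$ grows at rate at least $|p_0|^2/2$. The motion therefore leaves $U$.

Now let $p_0=0$. For $\lambda\in\mathbb R^3$ put $a=M^T\lambda$, so that $\lambda\cdot\dot z=a\cdot\dot x$. Let $X_v=v\cdot\partial_x+Mv\cdot\partial_z$. On $\ker\alpha$, the form $\Omega=d(a\cdot dx)$ equals $-(N^T\lambda)\cdot d\alpha$, and

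$$\Omega(\partial_s,X_v)=\partial_sa\cdot v,\qquad\Omega(X_v,X_{v'})=X_v(a\cdot v')-X_{v'}(a\cdot v).$$

We seek $\lambda$, $c_0>0$ and, at every point of $U$, unit vectors $v,v'$ with

$$\partial_sa\cdot v=\partial_sa\cdot v'=0,\qquad\Omega(X_v,X_{v'})\ge c_0 .\tag{13}$$

With no spare joint, the first two conditions are void. If the curvature rank is at least two, fixed $v,v'$ work on a small $U$.

With one spare joint, assume curvature rank at least four. Choose $\lambda$ and $U$ so that $\Omega$ has rank at least four on $U$. Such a form cannot vanish on a hyperplane of $\ker\alpha$. Take any hyperplane $\Pi\subset\mathbb R^m$ orthogonal to $\partial_sa$, and apply this fact to the span of $\partial_s$ and the $X_v$ with $v\in\Pi$. Since $\partial_s$ pairs to zero with that span, some $v,v'\in\Pi$ have $\Omega(X_v,X_{v'})>0$. The pairs $(q,\Pi)$ form a compact set, which gives a uniform $c_0$.

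Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi^{(4)}|+|\psi^{(5)}|\le L$. At time $i\epsilon$, choose $v,v'$ by (13) at the current posture $(0,s_i,z_i)$, and continue the reference by the loop

$$x_d(i\epsilon+\epsilon u)=\epsilon^2\big[\psi''(u)\,v-\psi'''(u)\,v'\big],\qquad0\le u\le1 .\tag{14}$$

For small $\epsilon$ this reference belongs to $\mathcal R(W_r,L)$. With no spare joint it is periodic. With one spare joint and a causal controller, the posture at time $i\epsilon$ is determined by the earlier loops. The recursion therefore defines a single reference in that case too.

Suppose the motion stays in $U$ and, if there is a spare joint, that the controller is admissible. Then $s-s_i=\dot s(i\epsilon)\epsilon u+O(\epsilon^2)$ and $z-z_i=Mx+O(\epsilon^3)$, uniformly in $i$. With coefficients evaluated at $(0,s_i,z_i)$,

$$a(x,s,z)=a+(s-s_i)\,\partial_sa+\tfrac12\dot s(i\epsilon)^2\epsilon^2u^2\,\partial_s^2a+X_xa+O(\epsilon^3).$$

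Integrate against $dx$ over the loop, whose length is $O(\epsilon^2)$. The first term gives zero because the loop is closed. The second gives zero by (13). The third gives zero because $\int u\psi''=\int u\psi'''=0$. The rest gives

$$\lambda\cdot(z_{i+1}-z_i)=\epsilon^4\,\Omega(X_v,X_{v'})\int_0^1(\psi''')^2du+O(\epsilon^5).$$

For small $\epsilon$ these increments have a positive lower bound, contradicting the boundedness of $U$. We have established the following.

**Theorem 3.** *Every regular $q_0$ has a neighborhood $U$ such that, for all $r,L>0$:*

*(a) With at most one spare joint and $p_0\neq0$, no motion with the hand at rest stays in $U$.*

*(b) With no spare joint, $p_0=0$ and curvature rank at least two, some periodic reference in $\mathcal R(W_r,L)$ is tracked by no motion that stays in $U$.*

*(c) With one spare joint, $p_0=0$ and curvature rank at least four, no admissible causal controller sustains $\mathcal R(W_r,L)$ in $U$.*

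*REMARK 3.* Part (b) does not contradict [6], which assumes regularity along the motion. It shows that a small task does not confine the posture. Part (c) covers every causal RNS law whose null-space input and its derivative are uniformly bounded.

## IV. RESULTS FOR SERIAL MANIPULATORS

We now verify the hypotheses of Theorems 2 and 3 by exact calculations.

### A. Reduction to Examples

Let $\mathcal P$ parametrize the joint axes, the hand frame and the ten inertial parameters of each body, subject only to positive total mass. It is a connected analytic manifold, and the physical systems form an open subset. A property is *generic* if it holds outside the zero set of a nonzero analytic function on $\mathcal P\times Q$. That set is closed, nowhere dense and of measure zero.

Written in terms of angular velocities, joint rates and the hand twist, $J_e$ is analytic on $\mathcal P\times Q$. With one spare joint, let $Y$ be the vector of its signed maximal minors, and set

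$$\tilde X_v=J_e^{+}\begin{bmatrix}v\\0\end{bmatrix},\qquad G_jv=\alpha\big(\operatorname{ad}_Y^j\tilde X_v\big)\quad(j\ge1).$$

The entries of $G_j$ are analytic functions divided by powers of $\det J_eJ_e^T$. In the coordinates of Section II-C, $G_j=N^{-1}\partial_s^jM$, up to the invertible right factor converting twists to chart velocities.

Suppose that one example satisfies (3) for all nonzero *complex* $\lambda$ and $v$. Then finitely many of the equations $\lambda^TG_jv=0$ have no common solution in $\mathbb{CP}^2\times\mathbb{CP}^{m-1}$. By the main theorem of elimination theory, the matrix tuples that do have a common solution form an algebraic set. Some polynomial vanishes on this set but not at the example. Clearing denominators shows that regularity and (3) are generic.

A lower bound on the curvature rank is also generic once it holds in one regular example. To see this, use a minor of $\lambda\cdot d\alpha$ evaluated on the $\tilde X_v$ and, if present, $Y$.

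It suffices to give examples in the attitude keeping mode whose system CM is fixed in the spacecraft. Such an example can be mounted, through three joints concurrent at that point, on a new spacecraft with its CM there. This produces the same $\pi$ and $\alpha$ in the zero reaction mode.

### B. Anthropomorphic Examples

The spacecraft has identity inertia tensor and its CM at a spherical shoulder made of three joints. The upper arm and forearm are unit vectors $E$ and $f$, joined by an elbow, so the hand position is $x_t=E+f$. For pose tasks, a three-joint spherical wrist is centered at the hand. The links have zero mass and first moments, but may carry rotational inertia. These systems lie in $\mathcal P$ and are limits of physical ones.

Let $s$ be the angle of the elbow about $x_t$, and take $R_b=I$ at $q_0$, with the shoulder nonsingular. In every example,

$$\alpha=\omega_b+\gamma,$$

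where $\gamma$ is a form in $(x,s)$ alone. Such postures are regular. Since $d\omega_b(X,X')=\omega_b(X)\times\omega_b(X')$, the restriction of $d\alpha$ to $\ker\alpha$ is

$$F(X,X')=d\gamma(X,X')+\gamma(X)\times\gamma(X').$$

Let $g(x,s)$ solve $\partial_sg=-[\gamma(\partial_s)]_\times\,g$ with $g(x,0)=I$, and put $Z=g^TR_b$. Write $\omega_g$ and $\omega_Z$ for their angular velocity forms. Then

$$g^T\alpha=\omega_Z-M\,dx,\qquad M\,dx=-g^T(\omega_g+\gamma),\qquad\partial_sM\,v=-g^TF(\partial_s,v).\tag{15}$$

The last identity follows by differentiating the second. With $z$ the exponential coordinates of $Z$, this $M$ is the matrix in (3).

Let $v_t$ be the translational part of $v$, and let subscripts on $E$ denote derivatives. Differentiating $E\cdot x_t=|x_t|^2/2$ gives $E_v\cdot x_t=f\cdot v_t$. Since $E_s=x_t\times E/|x_t|$,

$$E_s\times E_v=\frac{f\cdot v_t}{|x_t|}\,E .\tag{16}$$

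For $0<|x_t|<2$, each of $E$ and $f$ spans $\mathbb R^3$ along any arc of the elbow circle. In this subsection we take

$$x_t=\sqrt2\,e_1,\qquad E=\tfrac1{\sqrt2}(1,\cos s,\sin s),\qquad f=\tfrac1{\sqrt2}(1,-\cos s,-\sin s).$$

*1) The ratchet condition for position.* Give the upper arm the inertia $\mu(I-EE^T)$, so that $\gamma=\mu\,E\times dE$. Then $F(\partial_s,v)=\mu(\mu+2)E_s\times E_v$. By (15) and (16),

$$\lambda^T\partial_sM\,v=-\frac{\mu(\mu+2)}{\sqrt2}\,(\lambda\cdot g^TE)(f\cdot v).$$

For small $\mu>0$, the curve $g^TE$ still spans $\mathbb R^3$. Both factors are then nonzero analytic functions for all nonzero complex $\lambda$ and $v$, and so is their product.

*2) The ratchet condition for pose.* Let the wrist axes satisfy $k_5=f$ and $k_5\perp k_6\perp k_7$, and choose the pose with $k_7=e_3$. Keep the upper-arm inertia, and give links 6 and 7 the inertias $\mu\epsilon I$ and $(1-\mu\epsilon)I$. Then

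$$\gamma=\omega_7+\mu\gamma_1,\qquad\gamma_1=E\times dE-\epsilon\,k_7\,d\phi_7 .$$

Since $k_6$ is parallel to $f\times k_7$, we have $d\phi_7=-d\arg(f_1+if_2)$. Here the components are taken in the hand frame, which we align with the inertial frame at the chosen pose. Thus $\gamma(\partial_s)$ and $F(\partial_s,v)$ are rational in $\zeta=e^{is}$, with no poles on $|\zeta|=1$.

Write $v=(v_t,v_r)$. As $\mu,\epsilon\to0$,

$$\mu^{-1}F(\partial_s,v)\longrightarrow\sqrt2\,(f\cdot v_t)E+(E\times E_s)\times v_r .$$

The scalar product of this limit with $E_s$ is $|E_s|^2E\cdot v_r$. If the limit vanishes identically, then $v_r=0$, and hence $v_t=0$. Injectivity is an open property, so for small $\mu,\epsilon>0$,

$$F(\partial_s,v)\not\equiv0\qquad\text{for every nonzero }v\in\mathbb C^6.\tag{17}$$

Fix such an $\epsilon$. For $v\ne0$, let $\Sigma\subset\mathbb C^3$ be the subspace of those $\lambda$ with $(g\lambda)\cdot F(\partial_s,v)\equiv0$. Analytic continuation along a loop in the $\zeta$-plane leaves $F$ unchanged and replaces $g$ by $g\mathcal M$, where

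$$\mathcal M=I-\mu\Big[\oint\gamma_1\Big]_\times+O(\mu^2).$$

Hence $\Sigma$ is invariant under every such $\mathcal M$. We use two loops.

- On the unit circle, $E\times E_s=\frac12(1,-\cos s,-\sin s)$ and $f_1>0$. Thus $\oint\gamma_1=\pi e_1$.
- The point $\zeta=i(\sqrt2-1)$ is a simple zero of $f_1+if_2$ and is not a zero of $f_1-if_2$. A loop around this point alone changes $\phi_7$ by $-\pi$. Thus $\oint\gamma_1=\pi\epsilon\,e_3$.

The matrices $[e_1]_\times$ and $[e_3]_\times$ generate $\mathfrak{so}(3)$, so they have no common invariant line or plane in $\mathbb C^3$. By compactness of the Grassmannians, neither do the two matrices $(I-\mathcal M)/\mu$ for small $\mu$, independently of $v$.

Therefore $\Sigma$ is $0$ or $\mathbb C^3$, and (17) excludes the latter. By (15), the complex ratchet condition holds.

*3) The curvature rank.* For either task, give the upper arm and forearm the inertias $\mu(I-EE^T)$ and $\mu(I-ff^T)$, and give the other links none. Then $\gamma=\mu(E\times dE+f\times df)$.

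Take $\lambda=E+f$ at $q_0$, so that $\lambda\cdot E=\lambda\cdot f=1$. As $\mu\to0$, the form $\lambda\cdot F/(2\mu)$ tends to the sum of the area forms of the two spheres traced by $E$ and $f$. Its rank is therefore at least four for small $\mu$.

Now lock a joint whose rate along $Y$ is nonzero. The result is a regular arm with no spare joint. Its $\ker\alpha$ is a hyperplane in the previous one, so its curvature rank is at least two.

Finally, consider an arm with several spare joints, and lock its last joints until one spare remains. The resulting map of parameters and postures is analytic and onto, so the locked arm generically satisfies (3). Theorems 2 and 3 now give the main result.

**Theorem 4.** *Let $m\in\{3,6\}$, and consider either mode. The following statements hold for a generic serial revolute FFSM and initial posture $q_0$.*

*(a) Suppose there is at least one spare joint. For every neighborhood $U$ of $q_0$ there is $r>0$ such that, at $p_0=0$ and for all $L,T>0$, an admissible controller with preview $T$ sustains $\mathcal R(W_r,L)$ in $U$. For each $\ell>0$, the same holds for $\mathcal R_\ell(W_r,L)$ when $|p_0|$ is sufficiently small.*

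*(b) Suppose there is no spare joint and $p_0=0$. There is a neighborhood $U$ such that, for all $r,L>0$, some periodic reference in $\mathcal R(W_r,L)$ cannot be tracked within $U$, even with unlimited preview.*

*(c) Suppose there is exactly one spare joint. There is a neighborhood $U$ in which, at $p_0=0$, no admissible causal controller sustains $\mathcal R(W_r,L)$ for any $r,L>0$. At $p_0\ne0$, the constant reference cannot be tracked within $U$.*

With fewer joints than in (b), $\ker\alpha$ generically has dimension below $m$. This follows by locking further joints of the last example while keeping the rank of $\alpha$ maximal. Some initial reference velocity then cannot be matched at all.

### C. A Large Workspace

Return to the four-joint arm of example 1). Let $\mathcal W$ be a simply connected open set with compact closure in the solid torus

$$\mathcal T=\Big\{x:\ |x|^2<2\sqrt{x_1^2+x_2^2}\Big\},$$

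and let $W\subset\mathcal W$ be compact. The torus has volume $2\pi^2$, so $W$ can fill more than half of the reachable ball of radius two.

For $x\in\mathcal T$, the elbow circle crosses the plane $E\cdot e_3=0$ transversally. Choose one branch and use $s=E\cdot e_3$, with $|s|\le\sigma$, as the self-motion coordinate over $\mathcal W$. A yaw-pitch-roll shoulder with first axis $e_3$ and last axis $E$ is nonsingular there when $R_b$ is near $I$.

By (15), $M=\mu M_1+O(\mu^2)$, where

$$M_1\,dx=d\Big(\int_0^sE\times E_s\,ds\Big)-E\times dE .$$

For fixed $s$, the elbow is confined to one curve, so this form is closed in $x$. Its mean $\bar M_1\,dx$ over $|s|\le\sigma$ therefore equals $d\Gamma$ for some function $\Gamma$ on $\mathcal W$.

Let $z$ now be the exponential coordinates of $\exp(-\mu[\Gamma]_\times)Z$, and take $B=|z|^2-\rho^2$ with $\rho$ small. Then

$$\beta=2\mu\,(M_1-\bar M_1)^Tz+O(\mu^2).$$

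Since $\partial_sM_1v=-2E_s\times E_v$, formula (16) shows that $\lambda^T(M_1-\bar M_1)v$ is nonconstant for every $x\in W$ and all nonzero $\lambda,v$. It has mean zero, so compactness gives (4) for small $\mu$. The attitude stays within $\rho+O(\mu)$ of $I$.

On compact sets, the coordinates of Section II-C depend smoothly on the parameters. The strict inequality (4) thus persists for all nearby arms, including physical ones. The mounting of Section IV-A transfers the construction to the zero reaction mode. Theorem 1 then gives the following.

**Theorem 5.** *Let $W$ be as above, let $p_0=0$, and fix an attitude tolerance. There is a nonempty open set of physical four-joint FFSMs with the following property for all $L,T>0$. From a suitable posture over any point of $W$, an admissible controller with preview $T$ sustains $\mathcal R(W,L)$ in a compact set of regular postures within that tolerance. The same holds with exactly zero reaction for a nonempty open set of physical seven-joint FFSMs.*

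*REMARK 4.* For a physical system with $p_0=0$, noise-free sensors and the ideal velocity servo of [6], an initial probing motion can replace knowledge of the parameters. The controller needs only $\pi$ and $H_b^{-1}H_{bm}$. In spacecraft axes, the hand pose, $H_b$ and $H_{bm}$ are trigonometric polynomials of degree at most two in each joint angle. Comparing two candidate arms gives identities of degree at most twelve. Measurements on a grid with 25 values per joint therefore determine both maps. The grid can be arbitrarily small, and retracing the probing path restores the initial posture exactly. This argument gives no robustness to noise.

## V. CONCLUSION

For generic serial FFSMs at zero momentum, sustained exact tracking of small tasks takes exactly one joint more than instantaneous solvability. With that one joint, an arbitrarily short preview is sufficient, and some preview is necessary for admissible controllers. In particular, a generic seven-joint arm can track all sufficiently small pose trajectories of bounded velocity and acceleration while its spacecraft stays within a prescribed attitude tolerance forever.

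The generic statement is local. The allowed task radius may be small, and the torque bound grows as the preview shrinks. Quantitative designs for particular arms, and an adaptive version that tolerates measurement noise, remain open.
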